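# What is the nearest neighbor contrast of a symmetric norm on data with independent bounded coordinates?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrast of a query is the gap between its distances to the farthest and the nearest of $n$ data points. Hinneburg, Aggarwal and Keim found its order $d^{1/k-1/2}$ for $L_k$ norms, i.i.d. coordinates, fixed $n$ and $d\to\infty$. We treat every symmetric norm, every distribution on $[0,1]^d$ with independent coordinates, every fixed query in the cube, and all $n\ge2$ and $d\ge1$.

The expected contrast equals the oscillation of the norm over a relative entropy ball of radius $\ln n$, up to an additive error. This error is at most an absolute constant times the largest expected contrast that the norm allows for *two* points. We also determine the largest expected contrast of every symmetric norm for every $n$, up to absolute constants. For $L_k$ norms with continuous, positive, nonincreasing rank weights and nondegenerate data, we obtain the exact asymptotics whenever $\ln n=o(d)$. This contains the original theorem.

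**Keywords:** Nearest Neighbor Search, Distance Concentration, Symmetric Norms

## 1 Introduction

A nearest neighbor is informative only if it is noticeably closer to the query than the other data points. Beyer et al. [3] showed that the ratio of the farthest distance $Dmax$ to the nearest distance $Dmin$ often tends to one with the dimension. Hinneburg, Aggarwal and Keim [13] then asked how $Dmax-Dmin$ depends on the metric. They found its order for $L_k$ norms, leaving a factor $n-1$ between their bounds.

Later work covered fractional exponents [1, 11, 18]. The closest result on the contrast is due to Biau and Mason [4]. For a fixed $L_k$ norm and i.i.d., possibly unbounded, coordinates, they obtain its limit law for fixed $n$ and for $n=o(d^{1/5}/\log^{6/5}d)$. These arguments use the fact that a power of the distance is a sum of independent terms. A general symmetric norm has no such form and need not be differentiable. Talagrand's inequality [17] and its variants for unconditional norms [15] still apply, but they give only upper bounds.

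In this paper we give a formula for the contrast of all symmetric norms, with leading constant one. It holds for independent coordinates in $[0,1]$ and needs no relation between $n$ and $d$.

Two earlier ideas shape the answer. Goodman [12] showed that a large Gaussian sample approximates a Hilbert ball of radius $\sqrt{2\ln n}$. Nonlinear large deviation theory [2, 6, 8, 19] approximates tail probabilities by an optimization over product measures, with errors governed by the complexity of a set of gradients. For example, Theorem 2.12 of [2] bounds upper tails for Bernoulli coordinates, with a logarithm of the dimension in the exponent. Our estimate is two-sided, allows arbitrary and unequal marginals on $[0,1]$, and leaves the radius $\ln n$ uncorrected.

## 2 The Contrast of Symmetric Norms in high-dimensional Spaces

### 2.1 Theoretical Considerations

Throughout, $X^1,\dots,X^n$ are independent copies of a random point $X\in[0,1]^d$ with independent coordinates, $n\ge2$, and the query $q\in[0,1]^d$ is fixed. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in their absolute values.

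| Symbol | Meaning |
|---|---|
| $p$ | $\ln n$ |
| $Y$, $Y^j$ | vectors with coordinates $\lvert X_i-q_i\rvert$ and $\lvert X^j_i-q_i\rvert$ |
| $\mu=\mu_1\otimes\dots\otimes\mu_d$ | law of $Y$ |
| $Dmax$, $Dmin$ | largest and smallest of the $\lVert Y^j\rVert$ |
| $R$ | contrast $Dmax-Dmin$ |
| $x^*$ | absolute values of the coordinates of $x$, in decreasing order |
| $\mathbf 1_A$, $\mathbf 1$ | indicator vector of $A$, all-ones vector |
| $\phi(m)$ | $\lVert\mathbf 1_A\rVert$ for a set $A$ of size $m$ |

Table 1: Notation

We first recall the result to be improved.

**Theorem 2.1** *Let the coordinates be i.i.d., let $q=0$, and use a fixed $L_k$ norm. For $n=2$, the ratio $E[R]/d^{1/k-1/2}$ tends to a constant $C_k$ as $d\to\infty$. For any fixed $n$ it lies asymptotically between $C_k$ and $(n-1)C_k$.*

**Proof:** See [13]. ■

For a product measure $\nu=\nu_1\otimes\dots\otimes\nu_d$ on $[0,1]^d$, put

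$$K(\nu)=\sum_i KL(\nu_i\|\mu_i),\qquad a_\nu(t)=\sum_i\nu_i((t,1]),$$

where $KL$ is relative entropy. Define $v(\nu)\in[0,1]^d$ by

$$v(\nu)_l=\int_0^1\min\{1,(a_\nu(t)-l+1)_+\}\,dt .$$

In words, we pool the marginals, cut the result into $d$ consecutive slices of mass one, and list the slice means. We identify a point $y$ with its point mass, so that $a_y(t)=\#\{i:y_i>t\}$ and $v(y)=y^*$.

The predicted extreme distances are

$$M^+=\sup_{\nu\in\mathcal B}\|v(\nu)\|,\qquad M^-=\inf_{\nu\in\mathcal B}\|v(\nu)\|,\qquad \mathcal B=\{\nu:K(\nu)\le\ln n\}.$$

The typical distance is $M^0=\|v(\mu)\|$. For $0\le r\le\|\mathbf 1\|$, let

$$\Lambda(r)=\max_{x,A}\frac{\|x+\mathbf 1_A\|-\|x\|}{\sqrt{|A|}},\qquad 
\Lambda_p(r)=\max_{x,A}\big(\|x+\mathbf 1_A\|-\|x\|\big)\min\Big\{1,\sqrt{p/|A|}\Big\}.$$

Both maxima run over nonempty $A$ and $x\in[0,1]^d$ with $\|x\|\ge r$. Both are nonincreasing in $r$, and $\Lambda_p\le\sqrt p\,\Lambda$. The triangle inequality gives

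$$\Lambda(0)=\max_m\frac{\phi(m)}{\sqrt m},\qquad \Lambda_p(0)=\max_m\phi(m)\min\{1,\sqrt{p/m}\}.$$

**Theorem 2.2 (main theorem)** *For every symmetric norm, every product distribution on $[0,1]^d$, every $q\in[0,1]^d$ and all $n\ge2$, $d\ge1$,*

$$E|Dmax-M^+|\le68\,\Lambda(M^-),\qquad E|Dmin-M^-|\le68\,\Lambda(M^-).$$

*In particular,*

$$\big|E[R]-(M^+-M^-)\big|\le136\,\Lambda(M^-).$$

*Moreover, there is one random variable $Z\ge0$ with $E[Z]\le23$ such that $R\le M^+-M^-+4\Lambda(M^-)Z$ for all symmetric norms simultaneously.*

**Proof:** See Appendix. ■

The Euclidean norm has $\Lambda(0)=1$. Its expected contrast is therefore determined within an absolute constant, whatever $n$, $d$, the marginals and the query. The last assertion of the theorem also covers a norm chosen after inspecting the data.

The next theorem shows that $\Lambda$ is the right scale for the error.

**Theorem 2.3** *Fix a symmetric norm, $n\ge2$ and $0\le r\le\|\mathbf 1\|$.*

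*(a) If $M^0\ge r$, then $E[R]\le120\,\Lambda_p(r)$.*

*(b) Some product distribution, with $q=0$ and $M^-\ge r/2$, has $E[R]\ge\Lambda_p(r)/45$.*

*(c) For $n=2$ and the distribution in (b), all constants $c_1,c_2$ satisfy*
$$E|Dmax-c_1|+E|Dmin-c_2|\ge\Lambda(r)/75 .$$

**Proof:** See Appendix. ■

Taking $r=0$, the largest expected contrast of a norm is $\Lambda_p(0)$ up to absolute constants, and for two points it is of order $\Lambda(0)$. By (c), for each norm, no deterministic prediction of the extreme distances has an error of smaller order than $\Lambda(0)$ uniformly in the data and in $n$.

There is also a lower bound for each individual distribution.

**Theorem 2.4** *Suppose $\frac1d\sum_i var[Y_i]\ge\theta>0$. For a symmetric norm put $\lambda=\min_{x\in[0,1]^d}(\|x+\theta\mathbf 1_{\{1\}}\|-\|x\|)$. Then, with an absolute constant $c>0$,*

$$E[R]\ge c\,\theta\lambda\sqrt{d\min\{p,d\}} .$$

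**Proof:** See Appendix. ■

Thus, whenever $\Lambda(M^-)=O(\theta\lambda\sqrt d)$, Theorem 2.2 gives the expected contrast with relative error $O(\min\{\ln n,d\}^{-1/2})$.

### 2.2 Consequences for specific Metrics

| Norm | Largest $E[R]$ |
|---|---|
| $L_k$, $1\le k\le2$ | $d^{1/k-1/2}\sqrt{\bar p}$ |
| $L_k$, $2\le k\le\infty$ | $\bar p^{\,1/k}$ |
| $x_1^*+\dots+x_m^*$ | $\min\{m,\sqrt{m\bar p}\}$ |
| $\sum_l(\sqrt l-\sqrt{l-1})\,x_l^*$ | $\sqrt{\bar p}$ |

Table 2: Largest contrast over product distributions, up to absolute constants, with $\bar p=\min\{\ln n,d\}$

The last norm has Euclidean Lipschitz constant of order $\sqrt{\ln d}$. Talagrand's inequality for convex Lipschitz functions loses this factor.

Theorem 2.3 also yields two criteria for a sequence of symmetric norms and fixed $n$.

- The expected contrast can tend to infinity if and only if $\max_m\phi(m)/\sqrt m\to\infty$.
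- Theorem 2.1 has the form $E[R]=O(\|\mathbf 1\|/\sqrt d)$. This bound holds uniformly over data with $M^0\ge\theta\|\mathbf 1\|$, for each $\theta\in(0,1]$, if and only if $\Lambda(\theta\|\mathbf 1\|)=O(\|\mathbf 1\|/\sqrt d)$ for each such $\theta$.

We now evaluate the formula for rank-weighted $L_k$ norms. Fix $1\le k<\infty$ and a continuous nonincreasing $\omega:[0,1]\to(0,\infty)$. Let $\omega_l$ be its average over $[\frac{l-1}d,\frac ld]$, and let $\Omega(u)=\int_0^u\omega$. Put

$$\|x\|=\Big(\sum_l\omega_l(x_l^*)^k\Big)^{1/k},\qquad S(\nu)=\int_0^1\Omega\big(a_\nu(t)/d\big)kt^{k-1}dt,$$

$$g(y)=\int_0^y\omega\big(a_\mu(t)/d\big)kt^{k-1}dt,\qquad \sigma^2=\frac1d\sum_i var[g(Y_i)].$$

Let $\gamma_n$ be the expected range of $n$ independent standard normal variables.

**Theorem 2.5** *Let $d\to\infty$ with $n\ge2$ and $\ln n=o(d)$. The marginals and the query may vary with $d$, subject to $\frac1d\sum_i var[Y_i]\ge\theta$ for a fixed $\theta>0$. For the norm above,*

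$$E[R]=(1+o(1))\,\gamma_n s_d,\qquad s_d=\frac{\sigma\,S(\mu)^{1/k-1}}{k}\,d^{1/k-1/2}.$$

**Proof:** See Appendix. ■

With $\omega\equiv1$ this recovers Theorem 2.1, whose degenerate case is trivial. It replaces the interval $[C_k,(n-1)C_k]$ by the value $C_k\gamma_n/\gamma_2$. For fixed $n$ the proof is the classical linearization of $L$-statistics, and for $L_k$ the constant agrees with the limit law of [4]. Theorem 2.2 supplies the rest of the range.

## 3 Generalized Distances and a data dependent Error

The quantity $\Lambda$ is a worst case over distributions, and for a particular distribution it can exceed the contrast. The following version adapts to the data. It also drops convexity, so it covers distances that discard the largest coordinate differences.

**Theorem 3.1** *Let $f:[0,1]^d\to\mathbb R$ satisfy $|f(x)-f(y)|\le\sum_lb_l|x_l^*-y_l^*|$ with $b_l\ge0$. For data and query as in Section 2, define $Dmax$, $Dmin$ and $M^\pm$ with $f$ in place of the norm. Put*

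$$L(t)=\max_l\sqrt l\,b_l\exp\Big(-\big(|\sqrt l-\sqrt{a_\mu(t)}|-\sqrt p\big)_+\Big),\qquad \mathcal L=\int_0^1L(t)\,dt .$$

*Then $E|Dmax-M^+|\le220\,\mathcal L$ and $E|Dmin-M^-|\le220\,\mathcal L$.*

**Proof:** See Appendix. ■

As an example, take uniform data, $q=0$ and $f(x)=x_1^*+\dots+x_m^*$ with $p\le m$. This is the largest $L_1$ distance over all projections onto $m$ coordinates. Here $\Lambda=\sqrt m$. On the other hand $a_\mu(t)=d(1-t)$, so

$$\mathcal L\le\frac{\sqrt m}d\int_0^\infty e^{-(\sqrt u-2\sqrt m)_+}du=O(m^{3/2}/d).$$

Now raise each marginal density by $\sqrt{p/m}$ on the top interval of length $m/(4d)$. Lower it by the same amount on the adjacent interval of that length. The resulting $\nu$ has $K(\nu)\le p/2$, and $f(v(\nu))=\int_0^1\min\{a_\nu,m\}$ increases by $\sqrt p\,m^{3/2}/(16d)$. Hence

$$E[R]=(M^+-M^-)\big(1+O(1/\sqrt{\ln n})\big)\quad\text{uniformly for }\ln n\le m\le d .$$

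## 4 Conclusion

For independent coordinates in the unit cube, one entropy ball describes the extreme distances under all symmetric norms. The error is bounded by a multiple of the largest two-point contrast of the norm, and as a uniform bound this is optimal. We do not claim a small relative error for every pair of norm and distribution. Theorems 2.4, 2.5 and 3.1 identify cases where it is small. Dependent or unbounded coordinates are not treated.

## Appendix

Besides textbook facts, we use two published results.

- **Minimax theorem [9].** Let a real function be convex in its first argument on a convex set, and concave and continuous in its second argument on a compact interval. Then the infimum over the first argument and the supremum over the second commute.
- **Feige's inequality [10].** Independent nonnegative $\xi_i$ with $E\xi_i\le1$ satisfy $P[\sum\xi_i<E\sum\xi_i+1]\ge1/13$.

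Fix a bounded probability density $\rho$ on $[0,1]$. On product measures, including points, define the pseudometric

$$\delta(\nu,\nu')=\int_0^1\big|\sqrt{a_\nu(t)}-\sqrt{a_{\nu'}(t)}\big|\,\rho(t)\,dt .$$

Lemmas A.2 to A.5 hold for every such $\rho$. Elsewhere $\rho\equiv1$, except in the proof of Theorem 3.1.

### Comparing the database with the entropy ball

**Lemma A.1** *If $\max\{\|v(\nu)\|,\|v(\nu')\|\}\ge r$, then $\big|\|v(\nu)\|-\|v(\nu')\|\big|$ is at most each of*

$$2\Lambda(r)\,\delta(\nu,\nu')\qquad\text{and}\qquad\Lambda_p(r)\big(1+2\delta(\nu,\nu')/\sqrt p\big).$$

**Proof:** Let $x=v(\nu)$ have the larger norm. Choose $w$ in the dual unit ball with $\langle w,x\rangle=\|x\|$. The dual norm is symmetric and $x=x^*$, so we may take $w=w^*$. Then

$$W(\alpha)=\sum_lw_l\min\{1,(\alpha-l+1)_+\}$$

is concave and nondecreasing on $[0,d]$, with $W(0)=0$, and

$$\|v(\nu)\|-\|v(\nu')\|\le\langle w,v(\nu)-v(\nu')\rangle=\int_0^1\big(W(a_\nu)-W(a_{\nu'})\big)dt .$$

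For an integer $m$ and $A=\{1,\dots,m\}$ we have $W(m)\le\|x+\mathbf 1_A\|-\|x\|$. Hence $W(\alpha)\le\Lambda(r)\sqrt\alpha$ and $W(\alpha)\le\Lambda_p(r)(1+\sqrt{\alpha/p})$ at integers. These bounds extend to $[0,d]$, because they are concave and $W$ is linear between integers.

For $\alpha>\beta\ge0$, concavity gives $W(\alpha)-W(\beta)\le W(\alpha)(\alpha-\beta)/\alpha$. Use $(\alpha-\beta)/\sqrt\alpha\le2(\sqrt\alpha-\sqrt\beta)$ and integrate. ■

**Lemma A.2** *Let $K(\nu)<\infty$.*

*(i) $E_\nu[\delta(Y,\nu)^2]\le1$.*

*(ii) $|\sqrt{a_\nu(t)}-\sqrt{a_\mu(t)}|\le\sqrt{K(\nu)}$ for every $t$.*

*(iii) For every $u\ge0$, some product measure $\nu'$ has $K(\nu')\le(K(\nu)-u)_+$ and $\delta(\nu,\nu')\le\sqrt u$.*

**Proof:** (i) Under $\nu$, the count $N=a_Y(t)$ has mean $a=a_\nu(t)$ and variance at most $a$. If $a>0$, then $(\sqrt N-\sqrt a)^2\le(N-a)^2/a$. If $a=0$, then $N=0$ almost surely. Apply Jensen's inequality in $t$.

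(ii) Let $f_i=d\nu_i/d\mu_i$. By the triangle inequality in $L_2$, the square of the left side is at most $\sum_i\int(\sqrt{f_i}-1)^2d\mu_i$. This is at most $K(\nu)$, since

$$z\ln z-z+1\ge(\sqrt z-1)^2\qquad(z\ge0).\tag{1}$$

(iii) If $K(\nu)\le u$, take $\nu'=\mu$. Otherwise put $\varepsilon=u/K(\nu)$ and $\nu_i'=(1-\varepsilon)\nu_i+\varepsilon\mu_i$. Convexity gives $K(\nu')\le K(\nu)-u$. The function $b\mapsto(\sqrt a-\sqrt b)^2$ is convex and vanishes at $b=a$. So (ii) gives $(\sqrt{a_\nu}-\sqrt{a_{\nu'}})^2\le\varepsilon K(\nu)=u$. ■

We need a substitute for $\delta(y,\nu)$ that is convex in the tuple $(\nu_1,\dots,\nu_d)$. For $\eta\ge0$, put

$$\bar\delta(y,\nu)=\int_0^1\frac{|a_y-a_\nu|}{\sqrt{\max\{a_y,1\}}}\,\rho\,dt,\qquad G_\eta(y)=\inf_{K(\nu)<\infty}\{\bar\delta(y,\nu)+\eta K(\nu)\}.$$

Then $\delta\le\bar\delta+\frac14$, where $\sqrt a\le a+\frac14$ handles the set on which $a_y=0$. The functions $\bar\delta(\cdot,\nu)$ are bounded and Lipschitz uniformly in $\nu$, so $G_\eta$ is bounded and continuous.

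The next proof combines the chain rule and martingale approach to Sanov's theorem [7] with the duality of [5]. Revealing the coordinates in random order lets us normalize the martingale by its random count without a logarithmic loss.

**Lemma A.3** *For every $\eta>0$, $\;E_\mu\exp\big((G_\eta(Y)-7)/\eta\big)\le1$.*

**Proof:** Let $\pi$ have $\mu$-density proportional to $e^{G_\eta/\eta}$. In this proof $Y$ has law $\pi$. Let $\tau_1,\dots,\tau_d$ be independent uniform times in $[0,1]$, independent of $Y$. Reveal all the times first, and then the coordinates of $Y$ in order of their times.

Let $\nu_i$ be the conditional law of $Y_i$ given everything revealed before it. By the chain rule, the random product measure $\nu$ satisfies $E[K(\nu)]=KL(\pi\|\mu)$. We claim that

$$E[\bar\delta(Y,\nu)]\le7.\tag{2}$$

This proves the lemma, because it gives

$$E_\pi G_\eta\le7+\eta KL(\pi\|\mu)=7+E_\pi G_\eta-\eta\ln E_\mu e^{G_\eta/\eta}.$$

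To prove (2), fix $t$. Call a step a *hit* if the revealed coordinate exceeds $t$, and let $N=a_Y(t)$ be the number of hits. Then $N-a_\nu(t)$ is a sum of martingale differences, one per step. Each has conditional variance at most the conditional probability of a hit.

Let $\Sigma_0$ be the sum over steps with no earlier hit. For $h=1,2,4,\dots$, let $\Sigma_h$ be the sum over steps whose number of earlier hits lies in $[h,2h)$. Membership in each group is predictable. Group $0$ contains at most one hit, so $E[\Sigma_0^2]\le1$.

Group $h$ contains at most $h$ hits and is empty unless $N\ge h$. Let $U_h$ be the time of the $h$-th hit. It is known before every step of group $h$. Orthogonality of martingale differences, with the predictable weight $U_h^{1/4}$ on that group, gives

$$E[\Sigma_h^2\sqrt{U_h};\,N\ge h]\le h\,E[\sqrt{U_h};\,N\ge h].$$

Given $Y$ with $N\ge h$, the time $U_h$ is the $h$-th smallest of $N$ independent uniform variables. Thus $E[\sqrt{U_h}\mid Y]\le\sqrt{h/N}$. Markov's inequality gives $P[U_h\le u\mid Y]\le Nu/h$, and hence $E[U_h^{-1/2}\mid Y]\le2\sqrt{N/h}$. Now

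$$\frac{|\Sigma_h|}{\sqrt N}\le\frac12\Big(\frac{\Sigma_h^2\sqrt{U_h}}h+\frac h{N\sqrt{U_h}}\Big),$$

so

$$E\big[|\Sigma_h|/\sqrt N;\,N\ge h\big]\le\tfrac32E\big[\sqrt{h/N};\,N\ge h\big].$$

Summing the geometric series over $h\le N$ yields

$$E\frac{|N-a_\nu(t)|}{\sqrt{\max\{N,1\}}}\le1+\frac{3/2}{1-2^{-1/2}}<7 .$$

Integration in $t$ gives (2). ■

For the opposite direction we clip likelihood ratios, a device from robust testing [14].

**Lemma A.4** *If $K(\nu)<\infty$, then $P_\mu[\delta(Y,\nu)\le7]\ge e^{-K(\nu)}/26$.*

**Proof:** Let $f_i=d\nu_i/d\mu_i$. For $T\ge0$ and $c\in[0,1]$, put

$$\alpha_i(c)=\int(c-f_i)_+d\mu_i,\qquad\beta_i(c,T)=\int(f_i-ce^T)_+d\mu_i .$$

Both functions are continuous. As $c$ grows, $\alpha_i$ is nondecreasing from $0$ and $\beta_i$ is nonincreasing from $1$. Also $\beta_i(1,T)\le\beta_i(1,0)=\alpha_i(1)$. So they agree at some $c_i>0$, with common value

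$$\kappa_i(T)=\min_{c\in[0,1]}\max\{\alpha_i(c),\beta_i(c,T)\}.$$

This is continuous in $T$. Taking $c=e^{-T/2}$ shows that it tends to $0$ as $T\to\infty$. If $\sum_i\kappa_i(0)\le1$, choose $T=0$. Otherwise choose $T$ with $\sum_i\kappa_i(T)=1$.

The functions $f_i'=\min\{\max\{f_i,c_i\},c_ie^T\}$ are probability densities with respect to $\mu_i$. Let $\nu'$ be the corresponding product measure. The total variation distance between $\nu_i$ and $\nu'_i$ is $\kappa_i(T)$. Hence $|a_\nu-a_{\nu'}|\le1$ and $\delta(\nu,\nu')\le1$. By convexity of $z\ln z$,

$$K(\nu)-K(\nu')\ge\sum_i\int(f_i-f_i')\ln f_i'\,d\mu_i=T\sum_i\kappa_i(T)=T .$$

Let $\ell=\sum_i\ln f_i'(Y_i)$, which has mean $K(\nu')$ under $\nu'$. If $T>0$, apply Feige's inequality to $\xi_i=T^{-1}\ln(f_i'(Y_i)/c_i)\in[0,1]$. It gives $P_{\nu'}[\ell\le K(\nu)]\ge1/13$. If $T=0$, then $\ell=0$ and the same bound holds.

Lemma A.2(i) gives $P_{\nu'}[\delta(Y,\nu')>6]\le1/36$. Therefore the event $\{\ell\le K(\nu),\ \delta(Y,\nu)\le7\}$ has $\nu'$-probability at least $1/26$. On this event $d\mu/d\nu'=e^{-\ell}\ge e^{-K(\nu)}$. ■

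**Lemma A.5** *(a) The variable $Z=\max_j\inf_{\nu\in\mathcal B}\delta(Y^j,\nu)$ satisfies $E[Z]\le23$.*

*(b) Every $\nu\in\mathcal B$ satisfies $E[\min_j\delta(Y^j,\nu)]\le11$.*

**Proof:** (a) Put $\chi_y(\eta)=G_\eta(y)-\eta p$. By the minimax theorem,

$$s(y):=\inf_{K(\nu)<\infty}\{\bar\delta(y,\nu)+(K(\nu)-p)_+\}=\sup_{0\le\eta\le1}\chi_y(\eta).$$

Since $\chi_y(0)\le\chi_y(\eta)+\eta p$, the supremum may be restricted to $\eta>0$. The function $\chi_y$ is concave with $\chi_y(0)\ge0$. So $\chi_y(\eta)\le2\chi_y(2^{-l})_+$ whenever $\eta/2<2^{-l}\le\eta$. It follows that

$$s(y)\le14+2\sum_{l\ge0}\big(\chi_y(2^{-l})-7\big)_+ .$$

Lemma A.3 and a union bound give

$$P\big[\max_j\chi_{Y^j}(\eta)>7+\eta u\big]\le ne^{-p-u}=e^{-u}.$$

Thus $E[\max_j(\chi_{Y^j}(\eta)-7)_+]\le\eta$, and $E[\max_js(Y^j)]\le18$.

Take a near minimizer in the definition of $s(y)$ and move it into $\mathcal B$ by Lemma A.2(iii). This shows that $\inf_{\nu\in\mathcal B}\delta(y,\nu)\le s(y)+\frac14+\sqrt{s(y)}$. Hence $E[Z]\le18+\frac14+\sqrt{18}<23$.

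(b) Let $V=\min_j\delta(Y^j,\nu)$. For $0\le z\le\sqrt p$, Lemma A.2(iii) gives $\nu'$ with $K(\nu')\le p-z^2$ and $\delta(\nu,\nu')\le z$. By Lemma A.4 and independence,

$$P[V>7+z]\le\exp(-e^{z^2}/26)\le\min\{1,26e^{-z^2}\}.$$

The last expression has integral less than $3$ over $z\ge0$. Lemma A.2(ii) gives $(V-7-\sqrt p)_+\le\delta(Y^1,\mu)$, whose mean is at most $1$. So $E[V]\le7+3+1$. ■

### Proof of Theorem 2.2

Write $\Lambda=\Lambda(M^-)$. Every $\nu\in\mathcal B$ has $\|v(\nu)\|\ge M^-$, so Lemma A.1 gives

$$\big|\|y\|-\|v(\nu)\|\big|\le2\Lambda\,\delta(y,\nu)\qquad(y\in[0,1]^d,\ \nu\in\mathcal B).$$

Therefore $Dmax\le M^++2\Lambda Z$ and $Dmin\ge M^--2\Lambda Z$. Since $Z$ does not depend on the norm, the last assertion of the theorem follows.

For every $\nu\in\mathcal B$ we also have $Dmax\ge\|v(\nu)\|-2\Lambda\min_j\delta(Y^j,\nu)$. By Lemma A.5,

$$E|Dmax-M^+|\le M^+-\|v(\nu)\|+2\Lambda(23+11).$$

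Let $\|v(\nu)\|$ tend to $M^+$. The argument for $Dmin$ is the same, with $\|v(\nu)\|$ tending to $M^-$. ■

### Proof of Theorem 2.3

(a) Lemma A.2(ii) gives $\delta(Y^j,\mu)\le Z+\sqrt p$. By Lemma A.1, every distance lies within $\Lambda_p(r)(3+2Z/\sqrt p)$ of $M^0$. Since $p\ge\ln2$,

$$E[R]\le2\Lambda_p(r)(3+46/\sqrt p)\le120\Lambda_p(r).$$

(b) Let $x,A$ attain $\Lambda_p(r)$. Put $m=|A|$ and $\varepsilon=\min\{1,\sqrt{p/m}\}/\sqrt8$, so that $\varepsilon<\pi/8$. For $\alpha\in[0,\pi/2]$, let $Y=(x+\xi)/2$. Here $\xi$ vanishes outside $A$ and has independent Bernoulli coordinates with parameter $s=\sin^2\alpha$ on $A$. As $Y\ge x/2$, we have $M^-\ge r/2$.

Fix $t$ with $\|x\|\le2t<\|x+\mathbf 1_A\|$. The function $F(\alpha)=P_\alpha[\|Y\|\le t]$ moves continuously from $1$ to $0$. Choose $\alpha_0$ with $F(\alpha_0)=1/2$, and put $s_0=\sin^2\alpha_0$. Let $J=[\alpha_0,\alpha_0+\varepsilon]$ if $\alpha_0\le\pi/4$, and $J=[\alpha_0-\varepsilon,\alpha_0]$ otherwise.

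For $\alpha\in J$ and $\beta$ between $\alpha_0$ and $\alpha$, we have $\sin2\beta\le\sqrt2\sin2\alpha$. Hence $(s-s_0)^2\le8\varepsilon^2s(1-s)$, and

$$E_\alpha\Big[\Big(\frac{dP_{\alpha_0}}{dP_\alpha}\Big)^2\Big]=\Big(1+\frac{(s-s_0)^2}{s(1-s)}\Big)^m\le e^{8m\varepsilon^2}\le n .$$

By Cauchy–Schwarz, both $F(\alpha)$ and $1-F(\alpha)$ are at least $1/(4n)$. Consequently, for $\alpha\in J$,

$$P_\alpha[Dmin\le t<Dmax]=1-F^n-(1-F)^n\ge1-\tfrac1{64}-e^{-1/4}>\tfrac15 .$$

Integrate over $t$ and average over $\alpha\in[0,\pi/2]$. Some $\alpha$ then satisfies

$$E_\alpha[R]\ge\frac{\varepsilon}{5\pi}\big(\|x+\mathbf 1_A\|-\|x\|\big)\ge\frac{\Lambda_p(r)}{45}.$$

(c) If $V$ has distribution function $H$ and $V'$ is an independent copy, then $E|V-c|\ge\frac12E|V-V'|=\int H(1-H)$. Let $F$ now be the distribution function of $\|Y\|$, and $\bar F=1-F$. The sum in (c) is at least

$$\int\big(F^2(1-F^2)+\bar F^2(1-\bar F^2)\big)=\int F\bar F(1+F^2+\bar F^2)\ge\frac32\int F\bar F=\frac34E[R].$$

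Apply (b), noting that $\Lambda_{\ln2}=\sqrt{\ln2}\,\Lambda$. ■

### Proof of Theorem 2.4

Let $Q_i$ be the quantile function of $\mu_i$. Take independent uniform variables $V_i$ and fair bits $\xi_i$. Realize $Y_i$ as $Q_i(V_i/2)$ if $\xi_i=0$, and as $Q_i(1-V_i/2)$ if $\xi_i=1$. The gap $\Gamma_i\in[0,1]$ between these values satisfies

$$E[\Gamma_i]=2E|Y_i-Q_i(1/2)|\ge2\,var[Y_i].$$

Hence $\frac1d\sum_iP[\Gamma_i\ge\theta]\ge\theta$.

Let $B=\sum_i\xi_i$ and $\psi(b)=E[\|Y\|\mid B=b]$. We pass from $B=b$ to $B=b+1$ by flipping a uniformly chosen zero bit. The flipped index $i$ is uniform on $\{1,\dots,d\}$ and independent of $(V_1,\dots,V_d)$. The norm does not decrease, and it grows by at least $\lambda$ if $\Gamma_i\ge\theta$. So $\psi(b+1)-\psi(b)\ge\theta\lambda$. Conditioning on the counts $B^1,\dots,B^n$ of the data points gives

$$E[R]\ge\theta\lambda\,E[\max_jB^j-\min_jB^j].$$

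Put $h=\min\{\lfloor\log_2n\rfloor,d\}$, and form $h$ disjoint blocks of $m=\lfloor d/h\rfloor$ bits in each point. Each centered block sum is a fair sign times an independent modulus of mean at least $c'\sqrt m$, with $c'$ absolute.

Condition on all the signs. By Jensen's inequality, the expected range of the $B^j$ is at least $c'\sqrt m$ times the expected range of the $n$ sign sums. With probability at least $\frac12(1-e^{-1/2})$, the first sign sum is at most $0$ and some other one equals $h$. Finally, $h\sqrt m$ is at least an absolute constant times $\sqrt{d\min\{p,d\}}$. ■

### Proof of Theorem 2.5

Constants here may depend on $k,\omega,\theta$. We have $0\le g\le\omega(0)$ and $|g(y)-g(y')|\ge\omega(1)|y-y'|^k$. Also $\omega(1)u\le\Omega(u)\le\omega(0)u$. By Jensen's inequality, $\sigma$ and $S(\mu)$ are therefore bounded above and away from zero.

For $x\in[0,1]^d$ with $\|x\|\ge r>0$,

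$$kr^{k-1}\big(\|x+\mathbf 1_A\|-\|x\|\big)\le\|x+\mathbf 1_A\|^k-\|x\|^k\le\omega(0)k2^{k-1}|A| .$$

Consequently,

$$\Lambda(r)=O(s_d)\quad\text{when $r$ is of order }d^{1/k}.\tag{3}$$

For points, $\|y\|^k=d\,S(y)$. If $a_\nu(t)\ge l$, then $v(\nu)_l\ge t$, and if $a_\nu(t)\le l-1$, then $v(\nu)_l\le t$. Thus $|a_{v(\nu)}-a_\nu|\le1$ almost everywhere, and

$$\|v(\nu)\|^k=d\,S(\nu)+O(1).\tag{4}$$

Put $z_\nu=(a_\nu-a_\mu)/d$. For each $\varepsilon>0$, uniform continuity gives $|\omega(u)-\omega(u')|\le\varepsilon+C_\varepsilon|u-u'|$. So, uniformly in $\mu$ and $\nu$, as $\|z_\nu\|_{L_2[0,1]}\to0$,

$$S(\nu)=S(\mu)+\frac1d\sum_i\int g\,d(\nu_i-\mu_i)+o\big(\|z_\nu\|_{L_2[0,1]}\big).\tag{5}$$

By passing to subsequences, it suffices to treat two cases.

*Constant $n$.* We have $E\|z_Y\|^2_{L_2}\le1/d$. By (5) and Lindeberg's theorem, $(\|Y\|-(dS(\mu))^{1/k})/s_d$ converges in law to a standard normal variable. Hence $R/s_d$ converges in law to the range of $n$ independent such variables. Lemmas A.1 and A.2(i), with (3) and (4), bound $R/s_d$ in $L_2$. So the expectations converge.

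*$n\to\infty$.* Let $\Psi(u)=\sum_i\ln E\exp\big(u(g(Y_i)-Eg(Y_i))\big)$. As $u\to0$,

$$\Psi(u)=d\sigma^2u^2/2+O(d|u|^3),\qquad\Psi'(u)=d\sigma^2u+O(du^2).$$

Take $u=\sqrt{2p/d}/\sigma$. For $\nu\in\mathcal B$, the entropy inequality gives

$$\pm\sum_i\int g\,d(\nu_i-\mu_i)\le\frac{p+\Psi(\pm u)}u=(1+o(1))\sigma\sqrt{2pd}.$$

Conversely, fix $\varepsilon\in(0,1)$ and tilt each $\mu_i$ by $e^{u'g}$, where $u'=\pm(1-\varepsilon)u$. The entropy is $u'\Psi'(u')-\Psi(u')$, which is at most $p$ for large $d$. The shift of the sum is $\Psi'(u')$. Letting $\varepsilon\to0$ shows that the bound above is asymptotically attained.

Lemma A.2(ii) gives $|z_\nu|\le2\sqrt{p/d}$ on $\mathcal B$. By (4) and (5),

$$(M^\pm)^k=dS(\mu)\pm(1+o(1))\sigma\sqrt{2pd}.$$

Thus $M^+-M^-=(2+o(1))\sqrt{2p}\,s_d$. By (3), the error in Theorem 2.2 is $O(s_d)$. Since $\gamma_n\sim2\sqrt{2p}$, the proof is complete. ■

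### Proof of Theorem 3.1

If $\mathcal L=0$, then $f$ is constant. Otherwise use $\rho=L/\mathcal L$ in the definition of $\delta$. The definition of $v$ and the hypothesis on $f$ give

$$|f(y)-f(v(\nu))|\le\int_0^1\Big|\int_{\sqrt{a_\nu(t)}}^{\sqrt{a_y(t)}}2s\,b_{\lceil s^2\rceil}\,ds\Big|\,dt .$$

Since $0\le\sqrt{\lceil s^2\rceil}-s\le1$, the inner integrand is at most

$$2e\,L(t)\exp\Big(\big(|s-\sqrt{a_\mu(t)}|-\sqrt p\big)_+\Big).$$

Put $\zeta(t)=\max_j\big(|\sqrt{a_{Y^j}(t)}-\sqrt{a_\mu(t)}|-\sqrt p\big)_+$. For $\nu\in\mathcal B$, Lemma A.2(ii) places $\sqrt{a_\nu(t)}$ within $\sqrt p$ of $\sqrt{a_\mu(t)}$. Split the inner integral at the edge of this band. For all $j$ and all $\nu\in\mathcal B$, we obtain

$$|f(Y^j)-f(v(\nu))|\le2e\Big(\mathcal L\,\delta(Y^j,\nu)+\int_0^1L(t)e^{\zeta(t)}dt\Big).\tag{6}$$

Let $N$ be a sum of independent Bernoulli variables with mean $a>0$. Chernoff's bound for either tail at level $u$ is $\exp(-(u\ln(u/a)-u+a))$. With (1) this gives $P[|\sqrt N-\sqrt a|\ge z]\le2e^{-z^2}$, as in [16]. The case $a=0$ is trivial. Hence

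$$P[\zeta(t)>z]\le2ne^{-(\sqrt p+z)^2}\le2e^{-z^2},\qquad E[e^{\zeta(t)}]\le1+2\int_0^\infty e^{z-z^2}dz<6 .$$

By (6), for every $\nu\in\mathcal B$,

$$|Dmax-M^+|\le M^+-f(v(\nu))+2e\Big(\mathcal LZ+\mathcal L\min_j\delta(Y^j,\nu)+\int_0^1Le^{\zeta}dt\Big).$$

Take expectations, apply Lemma A.5, and let $f(v(\nu))$ tend to $M^+$. The resulting bound is $2e(23+11+6)\mathcal L<220\,\mathcal L$. The same argument applies to $Dmin$. ■
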